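# Concurrent Approximation and Optimization without Probing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We consider unconstrained minimization, from noisy values, of a function which is bounded below and has a Lipschitz gradient. The method studied observes the function only at its current iterate, fits an affine model by least squares with forgetting, and makes a safeguarded step against the slope. No perturbation is added. We prove that in every dimension the noise itself keeps the regression excited, provided that it is sub-Gaussian with variance bounded away from zero and that the initial data are generic.

With suitable weights and stepsizes the method converges almost surely on convex problems with a compact solution set. On nonconvex problems the squared gradient at iteration $s$ is at most $s^{-1/3}$, up to logarithms, outside a set of iterations of density zero. Under the Polyak–Łojasiewicz condition, with random initial data and weights tuned to the horizon $N$, the error is at most $N^{-1/2}$, up to logarithms, with high probability. This is the minimax order for methods which are free to probe. The sample performance may be discontinuous.

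**KEYWORDS:** Stochastic quasigradient methods, simulation, concurrent approximation and optimization, persistent excitation, incomplete learning.

## 1. OPTIMIZATION WITHOUT PROBING: INFORMAL DISCUSSION.

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\mathbb E f(x,\omega),\tag{1}$$
in which one run of a system, or of its simulation model, returns one value $f(x,\omega)$. For discrete event systems $f$ is often discontinuous in $x$ even when $F$ is smooth.

Since Kiefer and Wolfowitz [14], methods for (1) have made two kinds of moves. They *probe*, by observing at deliberately displaced points, and they *descend*. Let the gradient $F_x$ be Lipschitz. With a well-chosen probing amplitude, $N$ observations give an error of order $N^{-1/2}$ if $F$ is strongly convex or satisfies the Polyak–Łojasiewicz condition. No method has a better exponent [1,19,21]. For general $F$ they give a squared gradient of order $N^{-1/3}$ [1].

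Ermoliev and Gaivoronski [10] proposed to estimate the slope by regression on past observations, and called this concurrent approximation and optimization. Since the iterates move anyway, one may ask whether their own motion supplies enough data. This matters when the controls of a working system can be adjusted but not experimented with. In [10] the answer is taken to be negative. A random displacement is added to each observation point and is described as necessary, and the convergence proof requires it to dominate the motion of the iterates.

Experience with related rules points the same way. Acting optimally for the current least squares model can lead to a wrong limit, a phenomenon known as incomplete learning [9,15]. Greedy rules fail on most instances of linear, polynomial and Lipschitz bandit problems, in the finite versions studied in [22]. Self-tuning optimizers and pricing rules based on affine fits therefore inject perturbations [6,20], and recent self-regulating identification schemes keep a vanishing one [18].

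There are some positive results. Greedy rules can succeed when external random covariates provide the excitation [4]. Limited memory improves them in a correctly specified model with one unknown parameter [13]. The closest work is that of Hunnekens, Haring, van de Wouw and Nijmeijer [12]. They proposed affine fits without probing, and proved stability for a noise-free function of one variable. We know of no earlier convergence theorem for such a method with noise and a general $F$ of several variables. In that case a single trajectory has to explore all directions by itself.

Here we prove that on the unconstrained problem, with nondegenerate sub-Gaussian noise and generic initial data, probing can be dropped. Both exponents $1/2$ and $1/3$ are retained. Section 2 gives the algorithm and the theorems. Section 3 presents the main tool, an inequality obtained by running the algorithm backwards. Section 4 applies the result to a single run of a system with memory. The theorems are proved in Appendix A. Appendix B shows that the method can fail for special initial data or when a projection is added.

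## 2. CONCURRENT APPROXIMATION WITHOUT PROBING.

Write $|v|_S^2=v^TSv$. The state of the method is $W=(x,\bar x,\bar\zeta,m,S)$. It consists of the current point, the weighted means of past points and values, their cross-covariance $m\in\mathbb R^n$, and the covariance matrix $S$ of the points. The least squares model at iteration $s$ is
$$M_s(x)=\bar\zeta_s+(d^s,x-\bar x^s),\qquad d^s=S_s^{-1}m_s .$$
An initial state is *admissible* if $S_0$ is positive definite and $|x^0-\bar x^0|_{S_0^{-1}}<1$. Admissible states form an open set.

**Algorithm 1.** Choose an admissible $W_0$, a gain $\kappa>0$ and weights $\beta_s\in(0,1)$. At iteration $s=1,2,\dots$ do the following.

1. Make the step
$$x^s=x^{s-1}-\kappa\beta_s\gamma_sd^{s-1},\tag{2}$$
where $\gamma_s$ is the largest number in $(0,1]$ for which $\beta_s|x^s-x^{s-1}|^2_{S_{s-1}^{-1}}\le1$.

2. Observe $\zeta_s=f(x^s,\omega^s)$, where the $\omega^s$ are independent copies of $\omega$.

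3. With $y^s=x^s-\bar x^{s-1}$, update
$$\begin{aligned}
S_s&=(1-\beta_s)\big(S_{s-1}+\beta_sy^s(y^s)^T\big),\\
m_s&=(1-\beta_s)\big(m_{s-1}+\beta_s(\zeta_s-\bar\zeta_{s-1})y^s\big),\\
\bar\zeta_s&=(1-\beta_s)\bar\zeta_{s-1}+\beta_s\zeta_s,\\
\bar x^s&=(1-\beta_s)\bar x^{s-1}+\beta_sx^s .
\end{aligned}\tag{3}$$

This is the method (23)–(27) of [10] without the random displacement and the projection, started from a given model. The stepsize is now proportional to $\beta_s$. The safeguard $\gamma_s$, which only shortens steps, uses the metric of the data in place of the Euclidean one.

Put $\varepsilon(x,\omega)=f(x,\omega)-F(x)$ and $F^*=\inf F$.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Assume that:

1. $F^*>-\infty$, and $F_x$ is Lipschitz on $\mathbb R^n$ with constant $L$.
2. $f$ is jointly measurable, and for some $B,\sigma>0$ and all $x\in\mathbb R^n$, $a\in\mathbb R$,
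$$\mathbb Ee^{a\varepsilon(x,\omega)}\le e^{a^2B^2/2},\qquad \mathbb E\,\varepsilon(x,\omega)^2\ge\sigma^2 .$$
3. $0<\kappa\le c_0/L$.
4. $\beta_s=(s+32)^{-b}$, where $2/3\le b<5/7$.

Then for Lebesgue almost every admissible $W_0$ the following hold with probability 1.

(i) For all $s$ outside a set of density zero,
$$|F_x(x^s)|^2\le s^{7b-5}\log^{22}s .$$
For $b=2/3$ the exponent is $-1/3$.

(ii) If $b=2/3$, then for all $s$ outside a set of density zero every eigenvalue of $S_s$ lies between $s^{-1/3}\log^{-16}s$ and $s^{-1/3}\log^4s$.

(iii) If $b>2/3$, then $F(x^s)$ converges. If also $F$ is convex with a nonempty compact set $X^*$ of minimizers, then $\operatorname{dist}(x^s,X^*)\to0$.

**Theorem 2.** Assume conditions 1–3 of Theorem 1, and also that:

1. $|F_x(x)|^2\ge2\mu(F(x)-F^*)$ for some $\mu>0$ and all $x$. This holds in particular for strongly convex $F$.
2. $W_0$ is independent of the $\omega^s$ and has a bounded density supported in a compact set of admissible states.
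3. $\beta_s=A/(s+A^3)$, where $A=\log^{16}N$.

Then there are $C,N_0$ such that for $N\ge N_0$, with probability at least $1-1/N$,
$$F(x^s)-F^*\le \frac{C\log^{25}N}{\sqrt s}\qquad\text{for all }1\le s\le N.\tag{4}$$
In particular, the total loss over all observed points satisfies
$$\sum_{s\le N}(F(x^s)-F^*)\le 2C\sqrt N\log^{25}N .$$

Both theorems are proved in Appendix A.

**Comments.**

1. No continuity of $f(\cdot,\omega)$ is required. The noise may be discrete, and its law may depend on $x$.

2. Assertion (ii) says that recent iterates spread over a radius of about $s^{-1/6}$ in every direction. This is the amplitude one would prescribe for probing on this class of functions.

3. The constants in Theorem 2 depend only on $n,L,\mu,\kappa,B,\sigma,F(0),F^*$ and the law of $W_0$. Optimality is claimed only for the exponent of $N$. The dependence on $n$ and the powers of the logarithms have not been optimized, and the bounds say nothing about moderate $N$.

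4. We do not know whether the lower bound on the variance is necessary.

## 3. OBTAINING EXCITATION FROM THE NOISE.

The difficulty is to bound the least eigenvalue of $S_s$ from below. There are invariant sets of states on which some direction is never explored, so we have to show that the process does not linger near them.

Put
$$\varepsilon_s=\varepsilon(x^s,\omega^s),\qquad \tau_s=\beta_1+\dots+\beta_s,\qquad D=n(n+1)/2+2n+1 .$$
We let $S$ range over all symmetric matrices, taking the step (2) to be zero when $S$ is not positive definite. The states then fill $\mathbb R^{D+n}$.

**Lemma 1.** Let condition 2 of Theorem 1 hold and $\beta_s\le1/2$. Let $W_0$ be independent of the $\omega^s$, with density at most $C_0$. Then for all bounded Borel functions $\varphi_s$ and every probability density $\varrho$ on $\mathbb R^{D+n}$,
$$\mathbb E\Big[\varrho(W_t)\exp\sum_{s=1}^t\Big(\varphi_s(W_s)\varepsilon_s-\tfrac12B^2\varphi_s(W_s)^2\Big)\Big]\le C_0e^{2D\tau_t}.\tag{5}$$

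**Proof.** Fix $\omega^s$, and update $x,S,m,\bar\zeta,\bar x$ in this order. Each update multiplies one group of coordinates by a constant and adds a Borel function of the other groups. The constant is $1$ for $x$ and $1-\beta_s$ for the rest. Hence $W_{s-1}\mapsto W_s$ is a Borel bijection, and by Fubini's theorem it multiplies Lebesgue measure by $(1-\beta_s)^D$.

In (5), bound the density of $W_0$ by $C_0$. For fixed $\omega^1,\dots,\omega^t$, change the variable $W_0$ to $W_t$. This costs the factor $\prod(1-\beta_s)^{-D}\le e^{2D\tau_t}$. Now $W_s$, including its coordinate $x^s$, is a function of $W_t,\omega^{s+1},\dots,\omega^t$ only. Integrate over $\omega^1$, then over $\omega^2$, and so on. Each integration involves a single remaining factor of the exponential, and its integral is at most $1$ by condition 2. Finally $\int\varrho=1$. ∎

With $W_{s-1}$ in place of $W_s$ the exponential in (5) would be an ordinary supermartingale. The lemma says that even the state *after* an observation cannot be strongly correlated with its noise.

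To use this, put $u=x-\bar x$. Let $\Pi_i$ be the orthogonal projector on the eigenvectors of the $i$ smallest eigenvalues of $S$, and define
$$z_i(W)=\frac{(\Pi_im,\Pi_iu)}{|\Pi_iu|^2},\qquad i=1,\dots,n.\tag{6}$$
Put $z_i=0$ on the null set where $S$ has a multiple eigenvalue or $\Pi_iu=0$. Under the assumptions of Lemma 1 every $W_s$ has a density, so almost surely this set is never visited. By (3),
$$u^s=(1-\beta_s)y^s,\qquad m_s=(1-\beta_s)m_{s-1}+(\bar\zeta_s-\bar\zeta_{s-1})u^s.\tag{7}$$
Both $u^s$ and $S_s$ are determined by $W_{s-1}$. Therefore
$$z_i(W_s)=z^0_{is}+\beta_s\varepsilon_s,\qquad\text{where $z^0_{is}$ is determined by $W_{s-1}$.}\tag{8}$$

The proof has three parts.

- If $z_i$ often stayed in a very short interval, its position there would reveal the latest noise. Lemma 1 excludes this (Lemma 3).
- A very small eigenvalue of $S$ makes $u$ move quickly in the corresponding direction, and this does keep some $z_i$ small much of the time (Lemma 7). So such eigenvalues are rare.
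- The squared spread of the iterates is paid for by a decrease of $F$, up to noise, whatever the condition number of $S$ (Lemma 5).

Bursts in poorly excited adaptive loops are a classical observation [3]. The change of variables in Lemma 1 follows the pattern of the fluctuation theorems of statistical mechanics [7]. Forward and backward martingales are combined as in [17]. The principle that noise together with conservation of volume forces instability goes back to Furstenberg [11]; see [5] for a quantitative form.

## 4. APPLICATION TO THE STATIONARY REGIME.

Consider, as in [10], a Markov system whose state has the law $Q(z,x,t;\cdot)$ after the control $x$ has been held for time $t$, starting from the state $z$. Let $Q(x;\cdot)$ be the stationary law and $F(x)=\int\psi(x,z)Q(x;dz)$.

**Corollary.** Suppose that the total variation distance between $Q(z,x,t;\cdot)$ and $Q(x;\cdot)$ is at most $C_1e^{-t/T}$ for all $z,x,t$. Suppose that the conditions of Theorem 2 hold when $f(x,\omega)$ has the law of $\psi(x,\cdot)$ under $Q(x;\cdot)$. Run the system without restarts, hold each $x^s$ for time $\lceil T\log(C_1N^2)\rceil$, and take for $\zeta_s$ the last value of $\psi$ in that interval. Then for $N\ge N_0$ the bound (4) holds with probability at least $1-2/N$.

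**Proof.** Given the past, the law of $\zeta_s$ is within $N^{-2}$ of the law of $f(x^s,\omega^s)$ in total variation. So the two versions of the algorithm can be coupled to agree for $N$ iterations with probability at least $1-1/N$. ∎

## APPENDIX A. PROOF OF THEOREMS 1,2.

Subtract a constant from $f$ and $\bar\zeta_0$ so that $F^*=0$. Then
$$|F_x(x)|^2\le2LF(x),\qquad F(x')\le2F(x)+L|x'-x|^2.\tag{A.1}$$
In the lemmas, conditions 1–3 of Theorem 1 hold, $W_0$ is distributed as in Theorem 2, and
$$\beta_1\le1/10,\qquad 0\le1/\beta_{s+1}-1/\beta_s\le1/2.\tag{A.2}$$
The weights of both theorems satisfy (A.2), in Theorem 2 for large $N$.

We take $N$ sufficiently large and write $\Lambda=\log N$ and $F_s=F(x^s)$. The letters $C,c$ denote positive constants which depend only on the quantities in Comment 3 and on $b$. The sign $\lesssim$ hides an *absolute* constant.

*Least squares.* Represent the initial state by the $2n$ fictitious points $\bar x^0\pm\sqrt nS_0^{1/2}e_i$, with equal weights and with values given by $M_0$. At time $s$ their total weight is $\alpha_{0s}=\prod_{r\le s}(1-\beta_r)$. The weight of $x^i$ is $\alpha_{is}=\beta_i\prod_{i<r\le s}(1-\beta_r)$. Let $\|\cdot\|_s$ be the corresponding weighted $L^2$ norm. Then $M_s$ is the orthogonal projection of the data on the affine functions.

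Split the data into two parts. The $F$-data equal $M_0$ at the fictitious points and $F_i$ at $x^i$. The $\varepsilon$-data equal $0$ and $\varepsilon_i$ respectively. Accordingly $M_s=M_s^F+M_s^\varepsilon$. Put
$$h_s=\beta_s|y^s|^2_{S_{s-1}^{-1}},\qquad k_s=\frac{\beta_s+h_s}{1+h_s},\qquad Q_s=\|M_s^\varepsilon\|_s^2,\qquad p_s=M^\varepsilon_{s-1}(x^s).$$
For any data $v$, with projection $M_s^v$ and residual $R_s^v=\|v-M_s^v\|_s^2$, the recursive least squares identities are
$$\begin{aligned}R_s^v&=(1-\beta_s)R_{s-1}^v+\beta_s(1-k_s)\big(v_s-M^v_{s-1}(x^s)\big)^2,\\ M_s^v(x^s)&=(1-k_s)M_{s-1}^v(x^s)+k_sv_s.\end{aligned}\tag{A.3}$$

We have $\beta_s|u^s|^2_{S_s^{-1}}=(1-\beta_s)h_s/(1+h_s)\le k_s<1$ and $y^s=u^{s-1}+x^s-x^{s-1}$. The safeguard, together with admissibility for $s=1$, therefore gives $h_s\le4$. If $\gamma_s<1$ and $s\ge2$, it gives $\sqrt{h_s}+\sqrt{k_{s-1}}\ge1$. Hence
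$$\beta_s\le k_s\le5/6;\qquad k_{s-1}+k_s\ge1/5\ \text{ if }\gamma_s<1,\ s\ge2.\tag{A.4}$$

*Blocks.* For $j\ge1$ let $I_j$ be the set of $s\ge1$ for which $(\tau_{s-1},\tau_s]$ meets $[j-1,j]$. Consecutive blocks share one index, and $1\le\sum_{I_j}\beta_s\le1.2$. Let $I_j'$ be $I_j$ together with the preceding index. Summing (A.3) gives
$$\sum_{s\in I_j}\beta_s\big(v_s-M^v_{s-1}(x^s)\big)^2\lesssim\max_{s\in I_j'}R_s^v.\tag{A.5}$$
Define
$$q_j=\max_{r,s\in I_j}|x^r-x^s|^2,\qquad \hat q_j=\sum_{l\le j}e^{-(j-l)/4}q_l,\qquad V_j=\max_{s\in I_j}F_s+\hat q_j,$$
$$\nu_j^2=e^{-j}+\sum_{s\in I_j}\beta_s(Q_{s-1}+p_s^2+k_s\varepsilon_s^2),\qquad \vartheta_j=\sum_{s\in I_j}\beta_sk_s .$$

We begin with a crude bound on growth.

**Lemma 2.** If $|\varepsilon_s|\le C\sqrt\Lambda$ for $s\le t$, then
$$|x^t|^2\le Ce^{C\tau_t}\sqrt\Lambda,\qquad \log(2+|W_t|)+\sum_{s\le t}k_s\le C(\tau_t+\Lambda).$$

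**Proof.** Cut the last block at $t$. Let $X_j-1$ be the largest of $|\bar x^0|^2$ and the $|x^s|^2$, $0\le s\le\max I_j$. Define $X_0$ in the same way using only $s=0$.

By (A.1), the number $H_j=LX_j+C\sqrt\Lambda$ bounds $|M_0(x^0)|$ and the absolute values of all data up to the end of $I_j$. By (A.5) and (A.3),
$$\sum_{s\in I_j}\beta_s\big(|M_{s-1}(x^s)|+|M_{s-1}(x^{s-1})|\big)\lesssim H_j .$$
Also, by (2),
$$|u^s|^2\le|y^s|^2=|u^{s-1}|^2-\kappa\beta_s\gamma_s\big(M_{s-1}(x^s)+M_{s-1}(x^{s-1})-2\bar\zeta_{s-1}\big).$$
So $|y^s|^2\lesssim X_{j-1}+\kappa H_j$ on $I_j$. Since $x^s=\bar x^{s-1}+y^s$ and $\bar x^s=\bar x^{s-1}+\beta_sy^s$, we get
$$X_j\lesssim X_{j-1}+\kappa LX_j+C\sqrt\Lambda .$$
For small $c_0$ this gives $X_j\le Ce^{Cj}\sqrt\Lambda$, and the bounds on $x^t$ and $W_t$ follow.

Finally, $k_s\le\beta_s+\log(1+h_s)$ and $\det S_s=(1-\beta_s)^n(1+h_s)\det S_{s-1}$. Summation gives the bound on $\sum k_s$. ∎

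Given $Z>0$, call an index $s$ *marked* if $\min_i|z_i(W_s)|\le Z$.

**Lemma 3.** On an event $\mathcal E_N$ of probability at least $1-N^{-2}$, the following hold for all $1\le r\le t\le10N$.

(a) $|\varepsilon_t|\le C\sqrt\Lambda$ and $\big|\sum_{s=r}^t\beta_s\varepsilon_s\big|\le C\beta_r\sqrt{(t-r+1)\Lambda}$.

(b) $\sum_{s\le t}(Q_{s-1}+p_s^2+k_s\varepsilon_s^2)\le C\Lambda(\tau_t+\Lambda)$.

(c) If $\beta:=\beta_r\le\min(\Lambda^{-6},4\beta_t)$ and $Z=\sqrt\beta/\Lambda$, then the number of marked indices in $[r,t]$ is at most
$$C\Lambda^{-1/2}\Big(t-r+1+\frac{\tau_t+\Lambda}{\beta\Lambda}\Big).$$

**Proof.** We apply Markov's inequality to at most $CN^2$ exponential variables, each time with failure probability $N^{-5}$. Assertion (a) follows in this way from condition 2. Lemma 2 is then available.

(b) We argue as in [16]. Since $Q_s=\|\varepsilon\|_s^2-R_s^\varepsilon$, (A.3) gives
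$$\frac{Q_s-Q_{s-1}}{\beta_s}+Q_{s-1}+(1-k_s)p_s^2=k_s\varepsilon_s^2+2(1-k_s)p_s\varepsilon_s .$$
By (A.2) and $Q_0=0$, the sum of the first terms is at least $-\frac12\sum Q_{s-1}$. The variables $k_s,p_s$ are predictable, so condition 2 gives
$$\sum2(1-k_s)p_s\varepsilon_s\le\tfrac12\sum(1-k_s)p_s^2+C\Lambda .$$
It remains to use (A.4) and $\sum k_s\varepsilon_s^2\le C\Lambda(\tau_t+\Lambda)$.

(c) Fix $i$. Put $a=\sqrt{\beta\Lambda}$, and let $\chi(z)$ be $z/(3Z)$ truncated to $[-1,1]$. Apply Lemma 1 with $\varphi_s=a\chi(z_i)$ for $s\ge r$, with $\varphi_s=0$ for $s<r$, and with $\varrho$ proportional to $(1+|W|)^{-D-n-1}$. Using Lemma 2 we get
$$a\sum_{s=r}^t\chi(z_i(W_s))\varepsilon_s\le CH,\qquad H=a^2(t-r+1)+\tau_t+\Lambda .$$
The ordinary exponential supermartingale gives $-a\sum_{s=r}^t\chi(z^0_{is})\varepsilon_s\le CH$. Add the two inequalities and use (8):
$$a\sum_{s=r}^t\big(\chi(z^0_{is}+\beta_s\varepsilon_s)-\chi(z^0_{is})\big)\varepsilon_s\le CH .$$
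Every term is nonnegative, because $\chi$ is nondecreasing.

Let $\iota_s$ be the indicator of $|z^0_{is}|\le2Z$. By (a), $\beta_s|\varepsilon_s|\le Z$. So when $\iota_s=1$ the term in the sum equals $\beta_s\varepsilon_s^2/(3Z)$. Since $a/Z=\Lambda^{3/2}$,
$$\sum\iota_s\varepsilon_s^2\le CH/(\beta\Lambda^{3/2}).$$

Condition 2 and the Paley–Zygmund inequality give $\mathbb Ee^{-\varepsilon(x,\omega)^2}\le e^{-c}$ for all $x$. As $\iota_s$ is predictable, it follows that $c\sum\iota_s\le\sum\iota_s\varepsilon_s^2+C\Lambda$. The last term is absorbed, since $\beta\le\Lambda^{-6}$. Finally, $|z_i(W_s)|\le Z$ implies $\iota_s=1$. Sum over $i$. ∎

The next four lemmas are deterministic. Measure the error of the model by
$$\eta_j^2=\sum_{s\in I_j}\beta_s\Big(\|M_{s-1}-F\|^2_{s-1}+(M_{s-1}(x^s)-F_s)^2+(M_s(x^s)-F_s)^2\Big),$$
where $F$ inside the norm stands for the $F$-data.

**Lemma 4.** For every $j$ and every $t\in I_j$,
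$$\eta_j\lesssim L\hat q_j+C\nu_j,\qquad \max_{s\in I_j'}\operatorname{tr}S_s\le C(\hat q_j+\nu_j),$$
$$\sum_{s\in I_j}\beta_s|d^{s-1}-F_x(x^t)|^2_{S_{s-1}}\le C(\hat q_j+\nu_j)^2 .$$

**Proof.** Let $T$ be the affine function tangent to $F$ at $x^t$, and let $s\in I_j'$. For $i\in I_l$ with $l\le j$,
$$|x^i-x^t|\le\sqrt{q_l}+\dots+\sqrt{q_j}\lesssim e^{(j-l)/8}\sqrt{\hat q_j}.$$
The total weight of $I_l$ at time $s$ is $\lesssim e^{-(j-l)}$. The fictitious points have weight $\lesssim e^{-j}$ and lie within distance $C$ of $x^1$. Summing over $l$ gives the bound on the trace. Since $|F(x)-T(x)|\le L|x-x^t|^2/2$, it also gives
$$\|F-T\|_s\lesssim L\hat q_j+Ce^{-j/2}.$$

The projection fixes $T$, so both $\|F-M_s^F\|_s$ and $\|M_s^F-T\|_s$ are at most $\|F-T\|_s$. The bound on $\eta_j$ now follows from $M=M^F+M^\varepsilon$, from (A.5) for the $F$-data, and from the second identity in (A.3). For the last assertion, note that
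$$|d^s-F_x(x^t)|_{S_s}\le\|M_s-T\|_s\le\|F-T\|_s+\sqrt{Q_s}.\qquad∎$$

**Lemma 5.** Let $2\le j_0<j_1$ and $\sum_{j=j_0-1}^{j_1}\vartheta_j\le c_0$. Then
$$\max_{j_0\le j\le j_1}V_j+\sum_{j=j_0}^{j_1}\hat q_j\le C\Big(V_{j_0}+\sum_{j=j_0-1}^{j_1}\nu_j\Big).$$

**Proof.** Let $\Phi$ be the largest $F_s$ in the blocks $j_0-1,\dots,j_1$, and put $E_j=\eta_j+\vartheta_j\Phi$. For $\tau_{s-1}<v\le\tau_s$ put $x(v)=x^s$ and $g(v)=F_s$. Let $G(v,w)$ be the mean of $g$ over $[v,w]$, and let $\bar F_j=G(j-1,j)$. In this proof $O(\cdot)$ hides absolute constants.

1. Take at most four consecutive blocks from this range. Let $E$ be the sum of their $E_j$, and let $\mathcal I$ be the union of their intervals $[j-1,j]$. For indices $i\le t$ in these blocks, (2) gives
$$|x^t-x^i|^2=\kappa\sum_{s=i+1}^t\beta_s\gamma_s\big(2M_{s-1}(x^i)-M_{s-1}(x^{s-1})-M_{s-1}(x^s)\big).$$
We deduce that for $0<v<w$ in $\mathcal I$,
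$$\frac{|x(w)-x(v)|^2}{2\kappa}=\int_v^w(g(v)-g(\xi))\,d\xi+r(v,w),\qquad\int_{\mathcal I}\sup_w|r(v,w)|\,dv\lesssim E.\tag{A.6}$$
This is an analogue of the evolution variational inequality for gradient flows [2].

To prove it, let $i,t$ be the indices of $v,w$, and replace the three model values by $F_i,F_{s-1},F_s$. The last two replacements cost $O(\sum\eta_j)$. The first costs at most $\sum_{s>i}\beta_s|M_{s-1}(x^i)-F_i|$. Within these blocks $\beta_i\lesssim\alpha_{i,s-1}$ for $i<s$. So the integral of this cost over $v$ is
$$\lesssim\sum_s\beta_s\|M_{s-1}-F\|_{s-1}\lesssim\sum\eta_j .$$
Next replace $\gamma_s$ by $1$, which by (A.4) costs $O(\Phi\sum\vartheta_j)$. Finally replace $F_{s-1}$ by $F_s$, using summation by parts and monotonicity of $\beta_s$, and replace the sum by the integral. These two changes cost $O(\beta_i\Phi)$, whose integral over $v$ is $\lesssim\Phi\sum\beta_i^2\le\Phi\sum\vartheta_j$. This proves (A.6).

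2. For almost all $v$,
$$\partial_vG(v,w)=-(w-v)^{-2}\int_v^w(g(v)-g(\xi))\,d\xi .$$
So for $v_1<v_2\le w-1$, all three points being in $\mathcal I$,
$$G(v_1,w)-G(v_2,w)\ge\frac1{32\kappa}\int_{v_1}^{v_2}|x(w)-x(v)|^2dv-O(E).\tag{A.7}$$
The choice $(v_1,v_2,w)=(j-1,j,j+1)$ gives
$$\bar F_{j+1}\le\bar F_j+O(E_j+E_{j+1}).\tag{A.8}$$

Now let $j>j_0$ and $w\in[j-1,j]$, and take $(v_1,v_2)=(j-3,j-2)$. The left side of (A.7) equals $(\bar F_{j-2}-G(j-2,w))/(w-j+3)$. Thus
$$\frac1{16\kappa}\int_{j-3}^{j-2}|x(w)-x(v)|^2dv\le\bar F_{j-2}-G(j-2,w)+O(E_{j-2}+E_{j-1}+E_j).$$
By the triangle inequality, $q_j$ is at most four times the supremum of this integral over $w$.

For $j=j_1$ we use only $G\ge0$. For $j<j_1$, apply (A.7) to the triple $(j-2,w,j+1)$. It gives $G(w,j+1)\le G(j-2,j+1)+O(E)$. The number $G(j-2,j+1)$ is a convex combination of $G(j-2,w)$ and $G(w,j+1)$, with weight at least $1/3$ on the former. Hence $G(j-2,w)\ge G(j-2,j+1)-O(E)$, and
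$$\frac{q_j}{64\kappa}\le\bar F_{j-2}-\tfrac13(\bar F_{j-1}+\bar F_j+\bar F_{j+1})+O(E_{j-2}+\dots+E_{j+1}).\tag{A.9}$$

3. Let $V$ be the largest $F_s$ in the blocks $j_0-1$ and $j_0$. By (A.1), $V\le CV_{j_0}$. Put
$$E^*=\sum_{j=j_0-1}^{j_1}E_j,\qquad q^*=\sum_{j=j_0+1}^{j_1}q_j .$$
By (A.8), $\max\bar F_j\lesssim V+E^*$. The terms $\bar F$ in (A.9) telescope, with sum at most $2\max\bar F_j$. Adding the bound for $q_{j_1}$, we get $q^*\lesssim\kappa(V+E^*)$. Then (A.1) gives
$$\Phi\le V+2\max\bar F_j+Lq^*\lesssim V+E^* .$$
Also $\sum_{j=j_0-1}^{j_1}\hat q_j\lesssim\hat q_{j_0}+q^*$. So Lemma 4 yields
$$E^*\lesssim c_0(V+E^*)+L\hat q_{j_0}+C\sum\nu_j .$$
For a small absolute $c_0$ the term $c_0E^*$ is absorbed by the left side, and the assertion follows. ∎

The next lemma adapts the perturbation argument of [8].

**Lemma 6.** Let $S$ be positive definite and $S'=S+\beta yy^T$ with $\beta>0$. Suppose that neither matrix has an eigenvalue in $(\lambda',(1+\frac1{2n})\lambda')$. Let $\Pi,\Pi'$ be their spectral projectors for $(0,\lambda']$. Then for every $v$,
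$$|\Pi'v-\Pi v|\le(2n+1)\,\beta\,|y|_{S^{-1}}|v|_{S^{-1}}\big(|\Pi y|+|\Pi'y|\big).$$

**Proof.** Put $Y=\Pi'(I-\Pi)S^{1/2}$ and $Y'=(I-\Pi')\Pi$. Then
$$Y=S'YS^{-1}-\beta\,\Pi'yy^T(I-\Pi)S^{-1/2},$$
$$Y'=S'^{-1}Y'S+\beta S'^{-1}(I-\Pi')yy^T\Pi .$$
Because of the gap, the first terms on the right have norms at most $\frac{2n}{2n+1}\|Y\|$ and $\frac{2n}{2n+1}\|Y'\|$. Therefore
$$\|Y\|\le(2n+1)\beta|\Pi'y|\,|y|_{S^{-1}},\qquad\|Y'\|\le(2n+1)\beta\lambda'^{-1/2}|y|_{S^{-1}}|\Pi y| .$$
Now use $\Pi'v-\Pi v=YS^{-1/2}v-Y'\Pi v$ and $|\Pi v|\le\lambda'^{1/2}|v|_{S^{-1}}$. ∎

**Lemma 7.** There is $\delta=\delta(n)>0$ with the following property. Let $Z>0$, $t\ge1$, $\ell\ge4$, and let $\beta/4\le\beta_s\le\beta$ on $[t,t+\ell]$. Suppose that
$$\sum_{s=t}^{t+\ell}k_s\le\delta,\qquad\max_{t\le s\le t+\ell}|\bar\zeta_s-\bar\zeta_t|+\sum_{s=t+1}^{t+\ell}\sqrt{\beta_sh_s}\,|d^{s-1}|_{S_{s-1}}\le\delta Z.\tag{A.10}$$
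If $\lambda:=\lambda_{\min}(S_t)\le\kappa\beta\ell Z/256$, then at least $\ell/4$ indices in $[t,t+\ell]$ are marked.

**Proof.** Here $O(\cdot)$ hides constants which depend only on $n$.

1. For small $\delta$ we have $\gamma_s=1$ on $(t,t+\ell]$ by (A.4), and $h_s\le2k_s$. So on this interval all the matrices $S_s$ and $S_s/(1-\beta_s)$ lie between $e^{-2\delta}S_t$ and $e^{2\delta}S_t$.

One of the $n$ intervals $(2^{l/n}\lambda,2^{(l+1)/n}\lambda)$, $0\le l<n$, contains no eigenvalue of $S_t$. Hence there are $i\ge1$ and $\lambda'\le2\lambda$ such that $S_t$ and all these matrices have exactly $i$ eigenvalues in $[\lambda/2,\lambda']$, while their other eigenvalues are at least $(1+\frac1{2n})\lambda'$.

Let $\tilde u_s,\tilde m_s$ be the images of $u^s,m_s$ under the projector $\Pi_i$ of $S_s$. Apply Lemma 6 to $S_{s-1}$ and $S_s/(1-\beta_s)$. With $v=y^s$ it shows that the two projections of $y^s$ differ by $O(k_s|\tilde u_s|)$. Apply it also with $v=m_{s-1}$, and use (2) and (7). With $P_s=\kappa\beta_sS_{s-1}^{-1}$, we obtain
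$$\begin{aligned}\tilde u_s&=\tilde u_{s-1}-P_s\tilde m_{s-1}+O(k_s|\tilde u_s|),\\ \tilde m_s&=(1-\beta_s)\tilde m_{s-1}+(\bar\zeta_s-\bar\zeta_{s-1})\tilde u_s+O\big(\sqrt{\beta_sh_s}\,|d^{s-1}|_{S_{s-1}}|\tilde u_s|\big).\end{aligned}\tag{A.11}$$
Put $\theta=\kappa\beta/\lambda$. On the range of the projector of $S_{s-1}$, the eigenvalues of $P_s$ lie in $[\theta/8,2\theta]$.

2. Put $l=\lceil64/(\theta Z)\rceil$, so that $l\le\ell/2$. We claim that for $t\le r\le t+\ell-l$, the inequality $|\tilde m_s|\le Z|\tilde u_s|$ holds at $s=r$ or at $s=r+l$. Suppose that it fails at $r$. Since (A.11) is homogeneous in $(\tilde u,\tilde m)$, we may rescale so that $|\tilde m_r|=1$ and $|\tilde u_r|<1/Z$.

If $l=1$, then (A.11) gives
$$(1+O(\delta))|\tilde u_{r+1}|\ge\theta/8-1/Z\ge7/Z,\qquad|\tilde m_{r+1}|\le1+O(\delta)Z|\tilde u_{r+1}|,$$
and the claim follows.

If $l\ge2$, then $64\le l\theta Z\le128$. Let $m^*=\max|\tilde m_s|$ on $[r,r+l]$. By the first line of (A.11), both the maximum and the total variation of $\tilde u_s$ on this interval are $O(m^*/Z)$. Sum the second line, treating its middle term by parts. By (A.10) we get $|\tilde m_s-\tilde m_r|=O(\delta m^*)$. Thus $m^*\le2$ and $|\tilde m_s-\tilde m_r|=O(\delta)$. Consequently $(P_s\tilde m_{s-1},\tilde m_r)\ge\theta/16$, and
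$$-(\tilde u_{r+l},\tilde m_r)\ge\frac{l\theta}{16}-\frac{1+O(\delta)}Z\ge\frac2Z\ge\frac{|\tilde m_{r+l}|}Z .$$
This proves the claim.

3. By (6), an index with $|\tilde m_s|\le Z|\tilde u_s|$ is marked. There are at least $\ell/2$ pairs $(r,r+l)$, and each index belongs to at most two of them. ∎

Call $J$ consecutive blocks a *stage* if their union $[r,t]$ lies in $[1,10N]$ and
$$\beta:=\beta_r\le\min(\Lambda^{-6},4\beta_t),\qquad J\ge\Lambda,\qquad\tau_t\le C\Lambda J .$$

**Lemma 8.** Let $\mathcal E_N$ occur. Suppose that on a stage $F_s\le\beta^{-1/4}$ and
$$\sum_j(\hat q_j+\nu_j)\le CJU\sqrt\beta/\Lambda,\qquad\text{where }\Lambda^2\le U\le\beta^{-1/2}.$$
Then in all but $CJ\Lambda^{-1/2}$ of its blocks we have $\hat q_j\le U\sqrt\beta$ and, for every $s\in I_j$,
$$|F_x(x^s)|^2\le CU^5\Lambda^6\sqrt\beta,\qquad\frac{c\sqrt\beta}{U^3\Lambda^6}\,I\preceq S_s\preceq CU\sqrt\beta\,I .$$

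**Proof.** Put $Z=\sqrt\beta/\Lambda$. Call a block good if $\hat q_j+\nu_j\le U\sqrt\beta$, if $\sum_{I_j}k_s\le\Lambda^2$, and if it has at most $1/(100\beta)$ marked indices. By the hypothesis and Lemmas 2 and 3(c), at most $CJ\Lambda^{-1/2}$ blocks are not good. So it suffices to treat a block $j$ such that both $j-1$ and $j$ are good blocks of the stage.

Let $t_0$ be their common index. Put
$$g=F_x(x^{t_0}),\qquad\Gamma=\max(U^{1/2},|g|\beta^{-1/4}),\qquad\phi=\frac{c_1}{U^{1/2}\Gamma\Lambda^2},\qquad\ell=\lfloor\phi/\beta\rfloor,$$
where the small constant $c_1$ is chosen below. By (A.1), $\Gamma\le C\beta^{-3/8}$. Hence $\ell\ge c\beta^{-3/8}\Lambda^{-2}\ge4$ for large $N$.

1. By Lemma 4 and $\Gamma^2\ge U$, the following sums over $I_{j-1}$ satisfy
$$\sum k_s\le\Lambda^2,\qquad\sum\beta_s|d^{s-1}|^2_{S_{s-1}}\le C\Gamma^2U\beta,\qquad\sum\beta_s|F_s-M_{s-1}(x^s)|\le CU\sqrt\beta .$$
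This block contains at least $1/(4\phi)$ disjoint intervals $[t,t+\ell]$. At most $0.08/\phi$ of them have $\ell/4$ or more marked indices, so at least $1/(6\phi)$ have fewer. By averaging, on one of the latter each of the three sums is at most $18\phi$ times its bound above. Fix this interval.

2. We verify (A.10) on it. First, $\sum k_s\le18\phi\Lambda^2\le18c_1$. Next, by the Cauchy–Schwarz inequality,
$$\sum\sqrt{\beta_sh_s}\,|d^{s-1}|_{S_{s-1}}\le C\phi\Lambda\Gamma\sqrt{U\beta}=Cc_1Z .$$
Finally,
$$\bar\zeta_s-\bar\zeta_{s-1}=\beta_s\varepsilon_s+\beta_s\big(F_s-M_{s-1}(x^s)\big)+\beta_s(d^{s-1},y^s).$$
Note that $\phi\le c_1/(U\Lambda^2)$. By Lemma 3(a), the partial sums of the first term are at most $C\sqrt{\beta\phi\Lambda}\le C\sqrt{c_1}Z$ in absolute value. Those of the second are at most $C\phi U\sqrt\beta\le Cc_1Z$. The third term is bounded by $\sqrt{\beta_sh_s}|d^{s-1}|_{S_{s-1}}$. So (A.10) holds for small $c_1$.

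3. The interval has fewer than $\ell/4$ marked indices, so Lemma 7 gives $\lambda_{\min}(S_t)\ge c\phi Z$. Since $S_s\succeq(1-\beta_s)S_{s-1}$, it follows that
$$\lambda_{\min}(S_s)\ge c\phi Z\qquad\text{for }s\in I_j.\tag{A.12}$$

Sum (2) over $s\in I_j$, $s>t_0$. By (A.4), $\sum\beta_s\gamma_s\ge0.9-10\beta\Lambda^2\ge1/2$. With Lemma 4 and (A.12) this gives
$$\frac\kappa2|g|\le\sqrt{q_j}+\kappa\sum\beta_s|d^{s-1}-g|\le U^{1/2}\beta^{1/4}+\frac{CU\sqrt\beta}{\sqrt{\phi Z}} .$$
Hence $\Gamma^2\le CU^2\Lambda/\phi\le CU^{5/2}\Lambda^3\Gamma$, that is, $\Gamma\le CU^{5/2}\Lambda^3$.

Since $|F_x(x^s)-g|^2\le L^2q_j$ on $I_j$, the bound on the gradient follows. Substituting the bound on $\Gamma$ in (A.12) gives the lower bound on $S_s$. Lemma 4 gives the upper bound. ∎

**Proof of Theorem 1.** The admissible set is a countable union of closed balls. By Fubini's theorem it is enough to prove the assertions when $W_0$ is uniform on one of them.

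Let $N$ run through the powers of $2$. Almost surely $\mathcal E_N$ occurs for all large $N$. The blocks contained in $[N/4,N]$ form a stage with $\beta\asymp N^{-b}$ and $J\asymp\tau_N\asymp N^{1-b}$. Every sufficiently late block belongs to such a stage. Lemmas 2 and 3(b), with the Cauchy–Schwarz inequality, give on this stage
$$\sum\vartheta_j\le CN^{1-2b},\qquad\sum\nu_j\le CN^{1-3b/2}\Lambda^{1/2}.\tag{A.13}$$

Thus the whole series $\sum\vartheta_j$ converges, and Lemma 5 applies from some random $j_0$ onwards. For large $N$ it gives on the stage
$$\max F_s+\sum(\hat q_j+\nu_j)\le\Lambda^2 .$$
So Lemma 8 applies with $U=\Lambda^3N^{3b/2-1}$. Outside a fraction $C\Lambda^{-1/2}$ of the indices in $[N/4,N]$ we obtain
$$|F_x(x^s)|^2\le C\Lambda^{21}N^{7b-5}.$$
For $b=2/3$ the eigenvalues of $S_s$ at these indices lie between $cN^{-1/3}\Lambda^{-15}$ and $CN^{-1/3}\Lambda^3$. This proves (i) and (ii).

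Let $b>2/3$. Then $\sum\nu_j<\infty$ by (A.13). By Lemma 5, $F_s$ is bounded and $\sum\hat q_j<\infty$. So the errors in (A.8) are summable, and $\bar F_j$ converges. By (A.1) the gradients $F_x(x^s)$ are bounded. Since $q_j\to0$, the sequence $F_s$ has the same limit as $\bar F_j$.

If $F$ is convex and $X^*$ is nonempty and compact, then the level sets of $F$ are bounded, and so is the sequence $x^s$. By (i) the gradient tends to zero along a subsequence. Hence the limit of $F_s$ is $F^*$, and (iii) follows. ∎

**Proof of Theorem 2.** We work on $\mathcal E_N$. Here $\beta_s=A^{-2}e^{-\tau_s/A}(1+o(1))$ as $N\to\infty$, uniformly in $s$. Divide the blocks into successive groups of $J=\lceil A\rceil$, and keep the groups which meet $[1,N]$. There are at most $\Lambda+1$ of them, and each is a stage.

The largest weight $\beta^{(i)}$ on stage $i$ satisfies $A\sqrt{\beta^{(i)}}\asymp e^{-i/2}$. By Lemma 2, the sum of $\vartheta_j$ over all stages is at most $C\Lambda/A\le c_0$. By Lemma 3(b), on stage $i$,
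$$\sum\nu_j\le Ce^{-(i-1)J/2}+C\Lambda A\sqrt{\beta^{(i)}}\le C\Lambda A\sqrt{\beta^{(i)}}.\tag{A.14}$$

We construct inductively blocks $j(i)$ such that
$$V_{j(i)}\le\Lambda A\sqrt{\beta^{(i)}}.\tag{A.15}$$
Here $j(1)=2$, and for $i>1$ the block $j(i)$ belongs to stage $i-1$ and is not its first block. Lemma 2 gives $V_1+V_2\le C\sqrt\Lambda$, so (A.15) holds for $i=1$.

Given (A.15), apply Lemma 5 from $j(i)$ to the end of stage $i$. With (A.14) we get on that stage
$$\max F_s+\sum(\hat q_j+\nu_j)\le C\Lambda A\sqrt{\beta^{(i)}}.\tag{A.16}$$
The right side is at most $C\Lambda\le(\beta^{(i)})^{-1/4}$. So Lemma 8 applies with $U=\Lambda^2$. Together with condition 1 of the theorem, it yields a block $j$ of stage $i$, other than the first, with
$$V_j\le C\Lambda^{16}\sqrt{\beta^{(i)}}=CA\sqrt{\beta^{(i)}}\le\Lambda A\sqrt{\beta^{(i+1)}}$$
for large $N$. Take $j(i+1)=j$. The constants do not depend on $i$, so the induction is complete.

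By (A.16), for all $s\le N$,
$$F_s\le C\Lambda A\sqrt{\beta_s}\le C\Lambda A^{3/2}s^{-1/2},$$
which is (4). ∎

## APPENDIX B. TWO EXAMPLES OF FAILURE.

1. *Exceptional initial states exist.* Let $S_0$ be a multiple of the identity, and let $E$ be the span of $u^0$ and $m_0$. By induction from (2) and (3), the matrix $S_s$ maps $E$ onto itself and $u^s,m_s,d^s\in E$. So all iterates lie in $x^0+E$, which has dimension at most two. For $n\ge3$ the method then misses every minimizer outside this set. Thus "almost every" in Theorem 1 cannot be replaced by "every". In particular, the customary isotropic initialization of recursive least squares is exceptional.

2. *A projection can stop the learning.* Let $n=1$, $F(x)=x^2$, and $\varepsilon=\pm1$ with equal probabilities. Project the step (2) on $[0,1]$. Consider the admissible states with $\bar x^0<1$, $m_0<0$ and $\bar\zeta_0>2$ whose first step passes beyond $1$. They form a nonempty open set. If $x^1=\dots=x^s=1$, then
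$$m_s=\alpha_{0s}m_0+\alpha_{0s}(1-\alpha_{0s})(1-\bar x^0)(\hat\zeta_s-\bar\zeta_0)<0,$$
where $\hat\zeta_s\le2$ is the weighted mean of $\zeta_1,\dots,\zeta_s$. Hence $x^{s+1}=1$, and the method stays forever at the worst point of the interval. The projection is not injective, so the proof of Lemma 1 does not apply to it.
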